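# Exact Churn Control via Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployed classifier is replaced, one wants the most accurate new model whose predictions stay within a churn budget $\epsilon$ of the old ones. Jiang et al. (2022) showed that distillation solves this problem approximately. Their bound allows the budget to be exceeded, and multiplies the generalization errors of risk and churn by a factor of order $1/\epsilon$. We remove the violation, the factor $1/\epsilon$ and the churn generalization error at the same time, for an arbitrary hypothesis class. For finite classes we determine the minimax excess risk up to constants for the squared loss and the other convex power scores, and up to logarithms for cross-entropy. For the power scores it decreases as the budget tightens. Our classifiers shrink their predictions toward the base model and so leave the hypothesis class. We prove that leaving it is necessary.

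## 1 Introduction

A model update that changes many predictions is expensive to validate and can disturb the systems that consume those predictions. It is therefore natural to minimize the classification risk $R$ subject to a bound $C\le\epsilon$ on the *churn*, the expected divergence from the base model $g$. Small budgets are of particular interest.

Jiang et al. (2022, Theorem 2) analyze the following method: distill from $g$ with $L$ different mixing coefficients, and return the best empirically feasible convex combination of the students. They assume a convex score bounded by $B$, a convex class $\mathcal H$ containing $g$, and uniform generalization bounds $\Delta_R,\Delta_C$ for risk and churn. With $\tilde h$ the best feasible member of $\mathcal H$, they obtain
$$
R(\hat h)\le R(\tilde h)+O\Big(\big(1+\tfrac{2B}{\epsilon}\big)\big(\Delta_R+\Delta_C+\tfrac BL\big)\Big),\qquad C(\hat h)\le\epsilon+\Delta_C. \tag{1}
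$$
The risk bound becomes trivial once $\epsilon$ falls to the order of $\Delta_R+\Delta_C$.

The factor $B/\epsilon$ bounds a Lagrange multiplier, and may seem intrinsic to constrained learning. However, the churn of a prediction can be computed without its label, and can be lowered by moving that one prediction toward $g$. We use these two facts to cancel the multiplier. The paper makes three contributions:

- Assuming a generalization bound for the risk only, we obtain $C(\hat h)\le\epsilon$ and $R(\hat h)\le R(\tilde h)+O\big(\Delta_R+B\sqrt{\log(1/\delta)/n}\big)$ with probability $1-\delta$, for every $\epsilon>0$ (Theorem 2). The class need not be convex or contain $g$. A variant that trains at most $L$ models also has a guarantee free of $\epsilon$ (Theorem 3).
- For classes of $N$ classifiers we prove matching upper and lower bounds (Theorems 4 and 5). For the squared loss, the minimax excess risk under exact feasibility has order
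$$\sqrt{\frac{\epsilon\log(1/\delta)}{n}}+\min\Big\{\frac{\log N}{n},\sqrt{\frac{\epsilon\log N}{n}}\Big\}.$$
We also treat cross-entropy, which Jiang et al. use in their experiments but which (1) does not cover.
- We show that the exponent of $1/\epsilon$ in (1) cannot be lowered uniformly over scores, either for their algorithm or for any feasible learner with outputs in $\mathcal H$ (Proposition 6).

## 2 Related Works

**Prediction Churn.** Milani Fard et al. (2016) reduce churn by modifying the training labels, while Goh et al. (2016) and Cotter et al. (2019) impose it as a constraint. Watson-Daniels et al. (2024) study churn within sets of near-optimal models. To our knowledge, (1) is the best previous guarantee stated for the problem considered here.

**Constrained Learning.** There are two standard ways to handle an estimated constraint. Loosening it (Scott and Nowak, 2005) gives excess risk $2\Delta_R$, but churn up to $\epsilon+2\Delta_C$. Tightening it (Rigollet and Tong, 2011) gives exact feasibility, but here requires $\epsilon\gtrsim\Delta_C$ and costs $B\Delta_C/\epsilon$. Analyses of nonconvex problems also depend on a multiplier or a strict-feasibility margin (Chamon et al., 2023; Rahimi et al., 2026). Post-processing a learned probability predictor has been studied for approximately satisfied constraints (Hu et al., 2023) and for trade-offs between Bregman losses (Wegel et al., 2025). We obtain exact feasibility with neither a multiplier nor $\Delta_C$.

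**Techniques.** Algorithm 1 adds the test instance to the training problem, as in the transduction-to-induction reduction of Kalai and Kanade (2021); conformal risk control (Angelopoulos et al., 2024) rests on the same symmetry. The passage from leave-one-out bounds to high probability by suffix averaging and two martingales is due to Aden-Ali et al. (2023). The logarithmic transform follows Catoni (2012). The loss in Algorithm 2 is a Fenchel–Young loss (Blondel et al., 2020). Theorem 4 uses defensive forecasting for several losses at once (Chernov and Vovk, 2009; see also Liu et al., 2026) and the monotone calibration of Bates et al. (2021). What we add is a choice of shrinkage under which these tools lose nothing to the multiplier.

## 3 Shrinkage for Constraining Churn

Let $D$ be a distribution on $\mathcal X\times[m]$, $m\ge2$, and let $(x_i,y_i)_{i\le n}$ be an i.i.d. sample. Classifiers, including the base model $g$, map $\mathcal X$ to the simplex $\Delta_m$, whose vertices are $\mathbf e_1,\dots,\mathbf e_m$.

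Throughout, the score $\phi:\Delta_m\to[0,\infty]^m$ has convex coordinates and is *proper*, meaning that
$$d(u,v):=u\cdot(\phi(v)-\phi(u))\ge0\quad\text{for all }u,v\in\Delta_m.$$
We call $\phi$ *bounded* if its coordinates lie in $[0,B]$. The only unbounded score we consider is cross-entropy, $\phi_y(v)=-\log v_y$, with $0\cdot\infty=0$. Risk and churn are
$$R(h)=\mathbb E\,\phi_y(h(x)),\qquad C(h)=\mathbb E\,d(g(x),h(x)).$$
Both are convex in $h$. In particular, for $g,v\in\Delta_m$ and $w\in[0,1]$,
$$d\big(g,(1-w)g+wv\big)\le w\,d(g,v). \tag{2}$$

We write $\tilde h$ for any fixed member of $\mathcal H$ with $C(\tilde h)\le\epsilon$, for example the best one. As usual, we assume that empirical minimizers exist and that the selections and suprema below are measurable.

### 3.1 Projection onto the Distilled Labels

Fix a base prediction $g\in\Delta_m$ and a multiplier $\mu>0$, and put $\lambda=1/(1+\mu)$. The pointwise Lagrangian is a rescaled distillation loss:
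$$J_y(v):=\phi_y(v)+\mu\,d(g,v)=\tfrac1\lambda\big((1-\lambda)g+\lambda\mathbf e_y\big)\cdot\phi(v)-\mu\,g\cdot\phi(g). \tag{3}$$
Its range grows with $\mu$. Yet all distilled labels lie in the small simplex $K=(1-\lambda)g+\lambda\Delta_m$, and there is no reason to predict outside it. Define
$$\Pi v\in\operatorname*{argmin}_{u\in K}d(u,v),\qquad \ell_\mu(y,v)=J_y(v)-\tfrac1\lambda d(\Pi v,v).$$

**Proposition 1.** *Let $\phi$ be bounded and continuous. For every $\mu>0$:*

1. *$d(g,u)\le B/\mu$ for all $u\in K$;*
2. *$J_y(\Pi v)\le\ell_\mu(y,v)\le J_y(v)$ for all $y,v$;*
3. *$\ell_\mu(y,v)$ lies in $[0,2B]$ and is a $\sqrt2$-Lipschitz function of $\phi(v)$ in Euclidean norm.*

At an instance $x$, these objects are always formed with $g=g(x)$.

### 3.2 Shrinkage-based Approach

Our main algorithm constrains a logarithm of the churn, on a set of instances that includes the test point. It then shrinks each prediction according to that prediction's own churn.

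> **Algorithm 1: Refit and Shrink**
>
> 1. Set $s=\lfloor n/3\rfloor$, $\alpha=\sqrt{\log(6/\delta)/s}$ and $\beta=\alpha/\epsilon$. Let $\hat R_T$ be the empirical risk on the block $T$ of examples $2s+1,\dots,3s$. Put $\xi(x,v)=\log\big(1+\beta\,d(g(x),v)\big)$.
> 2. For a multiset $U$ of instances, let $\mathrm{Fit}(U)$ minimize $\hat R_T(h)$ over $h\in\mathcal H$ subject to
> $$\frac1{|U|}\sum_{x\in U}\xi(x,h(x))\le\alpha+\alpha^2 .$$
> Break ties using only $T$ and the multiset $U$. If no $h$ qualifies, set $\mathrm{Fit}(U)=g$.
> 3. With $\xi=\xi(x,v)$, and reading $\xi/(e^\xi-1)$ as $1$ at $\xi=0$, put
> $$w(x,v)=\frac{\xi}{(1+3\alpha)(1+\xi)(e^\xi-1)},\qquad \mathrm{Shrink}(x,v)=g(x)+w(x,v)\,(v-g(x)).$$
> 4. Let $f_t(x)=\mathrm{Fit}(\{x_1,\dots,x_{t-1},x\})(x)$, and return
> $$\hat h(x)=\frac1s\sum_{t=s+1}^{2s}\mathrm{Shrink}(x,f_t(x)).$$

Algorithm 1 refits at prediction time and its constraint need not be convex, so we make no claim about its efficiency. The next algorithm does all its training in advance, with one unconstrained fit per grid point.

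> **Algorithm 2: Projected Distillation**
>
> 1. Take two disjoint blocks of $s=\lfloor n/2\rfloor$ examples. Set $\alpha=\sqrt{\log(3L/\delta)/(2s)}$ and $\mu_k=kB/(\epsilon L)$ for $k\in[L]$.
> 2. For $k<L$, let $h_k\in\mathcal H$ minimize the average of $\ell_{\mu_k}(y,h(x))$ on the first block. Set $f_k(x)=\Pi h_k(x)$, projecting with multiplier $\mu_k$.
> 3. For $k<L$, set $U_k=\hat C(f_k)+B\alpha/\mu_k$, where $\hat C$ is the empirical churn on the second block. Set $f_L=g$ and $U_L=0$.
> 4. Find the first $k$ with $U_k\le\epsilon$. If $k=1$, return $f_1$. Otherwise return $wf_{k-1}+(1-w)f_k$, where $wU_{k-1}+(1-w)U_k=\epsilon$.

## 4 Theoretical Guarantees

We first give guarantees for general classes, then sharp rates for finite classes, and finally a separation from plain distillation. Proofs are in Appendix A.

### 4.1 Optimality and Feasibility Guarantees

Let $\hat R_t$ be the empirical risk on the first $t$ examples, and let $\bar\Delta(t)=\mathbb E\sup_{h\in\mathcal H}|R(h)-\hat R_t(h)|$.

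**Theorem 2.** *Let $\phi$ be bounded, $\mathcal H$ arbitrary, $\epsilon>0$, $n\ge3$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\textbf{Optimality: }\ R(\hat h)\le R(\tilde h)+3\bar\Delta(s)+8B\sqrt{\frac{\log(6/\delta)}{s}},\qquad\textbf{Feasibility: }\ C(\hat h)\le\epsilon,$$
*where $s=\lfloor n/3\rfloor$. In particular, suppose that $\delta\le1/2$ and that $\sup_{h\in\mathcal H}|R(h)-\hat R_n(h)|\le\Delta_R(n,\delta)$ with probability at least $1-\delta$. Then the excess risk is at most*
$$15\,\Delta_R(n,\delta)+O\big(B\sqrt{\log(1/\delta)/n}\big),$$
*with an absolute implied constant.*

The generalization bound is needed only for the risk, and only under the actual distribution $D$. The one term that does not appear explicitly in (1) is the concentration term. By Theorem 5, its order $\sqrt{\log(1/\delta)/n}$ is unavoidable for exact feasibility, already with two classifiers.

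Algorithm 2 depends on the complexity of the whole score vector. With independent uniform signs $\sigma_{iy}$, let
$$\mathfrak R_s=\mathbb E\sup_{h\in\mathcal H}\frac1s\sum_{i\le s}\sum_{y\le m}\sigma_{iy}\,\phi_y(h(x_i)).$$

**Theorem 3.** *Let $\phi$ be bounded and continuous, $\mathcal H$ arbitrary, $\epsilon>0$, $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies $C(\hat h)\le\epsilon$ and*
$$R(\hat h)\le R(\tilde h)+4\mathfrak R_s+6B\sqrt{\frac{\log(3L/\delta)}{2s}}+\frac BL,\qquad s=\lfloor n/2\rfloor.$$

Thus the grid error in (1) loses its factor $B/\epsilon$ as well.

### 4.2 Minimax Rates for Finite Classes

For $a\in(0,1]$, call $\phi$ *$a$-Hölder* if $\|\phi(u)-\phi(v)\|_\infty\le\Phi\,(\|u-v\|_1/2)^a$ for all $u,v$ and some $\Phi>0$. The *power scores*
$$\phi^a_y(v)=\sum_jv_j^{1+a}-\frac{1+a}{a}\,v_y^a+\frac1a$$
are bounded, convex, strictly proper and $a$-Hölder. The score $\phi^1$ is the squared loss. The limit as $a\to0$ is cross-entropy, which we denote by $\phi^0$. For $a\in[0,1]$, put $\gamma=a/(1+a)$ and
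$$r_a=\epsilon^\gamma\sqrt{\frac{\log(1/\delta)}n}+\min\Big\{\frac{\log N}n,\ \epsilon^\gamma\Big(\frac{\log N}n\Big)^{1-\gamma}\Big\}.$$

**Theorem 4.** *Let $|\mathcal H|\le N$, $\epsilon>0$, $n\ge4$ and $e^{-n}\le\delta\le1/8$. In each case below there is a learner that, for every $D$, satisfies $C(\hat h)\le\epsilon$ and $R(\hat h)\le R(\tilde h)+O(r)$ with probability at least $1-\delta$.*

1. *If $\phi$ is $a$-Hölder, then $r=r_a$, and the implied constant depends only on $a,\Phi,m$.*
2. *If $\phi$ is cross-entropy, then $r=\sqrt{\log(1/\delta)/n}+\log(mn)\log(nN/\delta)/n$, and the implied constant is absolute.*

The second case needs no lower bound on the probabilities predicted by $g$ or by members of $\mathcal H$. In both cases the learner fits one predictor $\bar q$ and returns $(1-\lambda)g+\lambda\bar q$. This is the form that Jiang et al. (2022, Proposition 1) found for the Bayes-optimal classifier, although here $\bar q$ need not be close to the true class probabilities.

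**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $\phi=\phi^a$ with $a\in[0,1]$, and let $0<\epsilon\le1/8$, $e^{-n}\le\delta\le1/8$ and $2\le N\le e^n$. There exist $\mathcal X$, $g$ and $\mathcal H$ with $|\mathcal H|\le N$ such that, for every possibly randomized learner, some distribution $D$ and some feasible $\tilde h\in\mathcal H$ satisfy*
$$\mathbb P\big(C(\hat h)>\epsilon\ \text{ or }\ R(\hat h)\ge R(\tilde h)+c_0r_a\big)>\delta .$$

For each power score and fixed $m$, the minimax rate in this range is therefore $r_a$, jointly in $n$, $N$, $\epsilon$ and $\delta$. For cross-entropy a logarithmic gap remains.

### 4.3 Advantage over Plain Distillation

One might hope to get Theorem 2 from a better analysis of the original algorithm. The next result rules this out.

**Proposition 6.** *Let $\phi=\phi^a$ with $a\in(0,1]$, and let $3/n\le\epsilon\le1/8$. There are a line segment of classifiers $\mathcal H$, with endpoints $g$ and $\tilde h$, and distributions $D_0,D_1$ such that:*

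1. *$\tilde h$ is feasible under $D_0$. Under both distributions, the expected uniform deviations of risk and churn are $O(B\sqrt{\epsilon/n})$.*
2. *If a learner with outputs in $\mathcal H$ is feasible with probability at least $1/4$ under $D_1$, then with probability at least $1/8$ under $D_0$,*
$$R(\hat h)\ge R(\tilde h)+c_1\,\epsilon^{-(1-\gamma)}\sqrt{\epsilon/n},$$
*where $c_1>0$ is absolute.*
3. *Part 2 applies to every learner with outputs in $\mathcal H$ and empirical churn at most $\epsilon$, including Algorithm 1 of Jiang et al. (2022).*

Since $\gamma$ can be arbitrarily small, no exponent of $1/\epsilon$ below one works in (1) for all scores. At $\epsilon=3/n$ and fixed $\delta$, plain distillation has excess risk of order at least $n^{-\gamma}$ with constant probability. On the same instance Theorem 2 gives $O(n^{-1/2})$, and Theorem 4 applied to the two endpoints gives $O(n^{-1/2-\gamma})$.

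**Conclusion:** A churn budget can be met exactly, with an excess risk bound that does not deteriorate as the budget shrinks, provided that predictions may be moved toward the base model. Our results are statistical. We leave open whether the guarantee of Theorem 2, with no assumption beyond generalization of the risk, can be attained without refitting at prediction time.

## A Proofs

### A.1 Proof of Proposition 1

**Proposition (Restated).** *For bounded continuous $\phi$, churn on $K$ is at most $B/\mu$, and $J_y(\Pi v)\le\ell_\mu(y,v)\le J_y(v)$. The loss $\ell_\mu$ lies in $[0,2B]$ and is $\sqrt2$-Lipschitz in $\phi(v)$.*

*Proof.* Part 1 follows from (2) and $\lambda\le1/\mu$.

Part 2 is the Pythagorean inequality for Bregman projections, which we verify. Let $Q(u)=u\cdot\phi(u)$. Put $u=\Pi v$ and $u_t=u+t(z-u)$ for $z\in K$ and $t\in(0,1]$. By minimality of $u$, and since $Q(u)\le u\cdot\phi(u_t)$,
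$$0\le d(u_t,v)-d(u,v)\le t\,(z-u)\cdot(\phi(v)-\phi(u_t)).$$
Dividing by $t$ and letting $t\to0$ gives $z\cdot(\phi(v)-\phi(u))\ge d(u,v)\ge0$. Now take $z=(1-\lambda)g+\lambda\mathbf e_y$ and use (3).

For part 3, expanding the definition gives
$$\ell_\mu(y,v)=\max_{q\in\Delta_m}\Big\{(\mathbf e_y-q)\cdot\phi(v)+\tfrac1\lambda Q\big((1-\lambda)g+\lambda q\big)-\mu Q(g)\Big\}.$$
This is a maximum of affine functions of $\phi(v)$ whose gradients have norm at most $\sqrt2$. By properness, the last two terms sum to at most $q\cdot\phi(g)\le B$, so $\ell_\mu\le2B$. Finally, $\ell_\mu\ge J_y(\Pi v)\ge0$. ∎

### A.2 Proof of Theorem 2

**Theorem (Restated).** *With probability at least $1-\delta$, Algorithm 1 satisfies $C(\hat h)\le\epsilon$ and $R(\hat h)\le R(\tilde h)+3\bar\Delta(s)+8B\alpha$. Moreover, $\bar\Delta(s)\le5\Delta_R(n,\delta)+5B/\sqrt n$ when $\delta\le1/2$.*

We use two lemmas. The first gives deviation bounds that do not depend on the range of the variables.

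**Lemma 7.** *Let $X_1,\dots,X_k$ be nonnegative, integrable and adapted to a filtration, with conditional expectations $\mathbb E_{i-1}$. Each of the following holds with probability at least $1-e^{-\tau}$, simultaneously for all $t\le k$:*
$$\text{(a)}\ \ \sum_{i\le t}\log(1+X_i)\le\sum_{i\le t}\mathbb E_{i-1}X_i+\tau,\qquad \text{(b)}\ \ \sum_{i\le t}\mathbb E_{i-1}\frac{X_i}{1+X_i}\le\sum_{i\le t}\log(1+X_i)+\tau .$$

*Proof.* Since $1+x\le e^x$, the products
$$\prod_{i\le t}(1+X_i)\,e^{-\mathbb E_{i-1}X_i}\qquad\text{and}\qquad\prod_{i\le t}\frac{\exp\big(\mathbb E_{i-1}[X_i/(1+X_i)]\big)}{1+X_i}$$
are nonnegative supermartingales starting at $1$. Apply Ville's maximal inequality. ∎

Write $z_i=(x_i,y_i)$. For $s<t\le2s$ let $h_t=\mathrm{Fit}(\{x_1,\dots,x_t\})$, so that $f_t(x_t)=h_t(x_t)$. Let $\mathcal F_t$ be generated by $T,z_1,\dots,z_t$. Let $\mathcal G_t$ be generated by $T$, the multiset $\{z_1,\dots,z_t\}$, and the sequence $z_{t+1},\dots,z_{2s}$. The $\mathcal G_t$ increase as $t$ decreases.

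**Lemma 8.** *For a bounded function $F$, the variable $X_t=F(z_t,h_t(x_t))$ is measurable with respect to both $\mathcal F_t$ and $\mathcal G_{t-1}$. With $z=(x,y)$ a fresh example,*
$$\mathbb E[X_t\mid\mathcal F_{t-1}]=\mathbb E_zF(z,f_t(x)),\qquad\mathbb E[X_t\mid\mathcal G_t]=\frac1t\sum_{i\le t}F(z_i,h_t(x_i)).$$

*Proof.* Both $\mathcal F_t$ and $\mathcal G_{t-1}$ determine $z_t$ and $h_t$. The function $f_t$ is determined by $\mathcal F_{t-1}$, which is independent of $z_t$. The function $h_t$ is determined by $\mathcal G_t$, and given $\mathcal G_t$ the example $z_t$ is uniform on the multiset $\{z_1,\dots,z_t\}$. ∎

*Proof of Theorem 2.* Put $\tau=\log(6/\delta)=s\alpha^2$, and let $\operatorname{avg}$ denote the average over $s<t\le2s$. We use six events, each failing with probability at most $e^{-\tau}=\delta/6$.

*Feasibility.* Let $X_t=\xi(x_t,h_t(x_t))$, and define
$$Y_t(x)=\frac{\xi(x,f_t(x))}{1+\xi(x,f_t(x))},\qquad w_t(x)=w(x,f_t(x)).$$
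Lemma 8 and the definition of Fit give $\mathbb E[X_t\mid\mathcal G_t]\le\alpha+\alpha^2$. This also holds when Fit returns $g$, for which $\xi=0$. Apply Lemma 7(b) in forward time and Lemma 7(a) in reverse time. On these two events,
$$\operatorname{avg}\mathbb E_xY_t(x)\le\operatorname{avg}\log(1+X_t)+\alpha^2\le\alpha(1+3\alpha). \tag{4}$$
Because $e^{\xi(x,v)}-1=\beta\,d(g(x),v)$, we have
$$w_t(x)\,d(g(x),f_t(x))=\frac{Y_t(x)}{(1+3\alpha)\beta}.$$
Convexity of $C$, (2) and (4) now give $C(\hat h)\le\alpha/\beta=\epsilon$.

*Cost of shrinking.* For all real $\xi$,
$$\frac{\xi}{e^\xi-1}=\frac\xi2\coth\frac\xi2-\frac\xi2\ge1-\frac\xi2. \tag{5}$$
Hence $(1+3\alpha)w_t\ge(1-\xi/2)/(1+\xi)=1-\frac32Y_t$. By (4),
$$\operatorname{avg}\mathbb E_xw_t\ge\frac1{1+3\alpha}-\frac32\alpha\ge1-\frac92\alpha.$$
Convexity and boundedness give $\phi_y(\mathrm{Shrink}(x,v))\le\phi_y(v)+B(1-w(x,v))$. Therefore
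$$R(\hat h)\le\operatorname{avg}R(f_t)+\tfrac92B\alpha. \tag{6}$$

*Risk before shrinking.* Apply Lemma 8 to $\phi_{y_t}(h_t(x_t))\in[0,B]$, and use the Azuma–Hoeffding inequality once in each time direction. Each application costs $B\sqrt{\tau/(2s)}$. On these two events,
$$\operatorname{avg}R(f_t)\le\operatorname{avg}\hat R_t(h_t)+\sqrt2B\alpha. \tag{7}$$

For the fifth event, apply Lemma 7(a) to the i.i.d. variables $\beta\,d(g(x_i),\tilde h(x_i))$, whose mean is at most $\alpha$. For all $s<t\le2s$,
$$\sum_{i\le t}\xi(x_i,\tilde h(x_i))\le t\alpha+\tau\le t(\alpha+\alpha^2).$$
So $\tilde h$ satisfies the constraint defining each $h_t$. It follows that $h_t\in\mathcal H$ and $\hat R_T(h_t)\le\hat R_T(\tilde h)$. Consequently $\operatorname{avg}\hat R_t(h_t)\le R(\tilde h)+W$, where
$$W=2\sup_{\mathcal H}|R-\hat R_T|+\operatorname{avg}\sup_{\mathcal H}|R-\hat R_t| .$$

An empirical mean is the average of its leave-one-out means, so $\bar\Delta$ is nonincreasing and $\mathbb EW\le3\bar\Delta(s)$. Changing one example of $T$ changes $W$ by at most $2B/s$. Changing one of the first $2s$ examples changes it by at most $B/s$. McDiarmid's inequality gives the sixth event, $W\le3\bar\Delta(s)+\sqrt3B\alpha$. Combining this with (6) and (7) proves optimality, since $\frac92+\sqrt2+\sqrt3<8$.

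*Conversion to $\Delta_R$.* By Jensen's inequality $t\bar\Delta(t)$ is nondecreasing, so $\bar\Delta(s)\le(n/s)\bar\Delta(n)\le5\bar\Delta(n)$. By McDiarmid's inequality, $\sup_{\mathcal H}|R-\hat R_n|\ge\bar\Delta(n)-B/\sqrt n$ with probability at least $1-e^{-2}>1/2$. This event intersects the event on which the supremum is at most $\Delta_R(n,\delta)$. Thus $\bar\Delta(n)\le\Delta_R(n,\delta)+B/\sqrt n$. ∎

### A.3 Proof of Theorem 3

**Theorem (Restated).** *With probability at least $1-\delta$, Algorithm 2 satisfies $C(\hat h)\le\epsilon$ and $R(\hat h)\le R(\tilde h)+4\mathfrak R_s+6B\alpha+B/L$.*

*Proof.* We use the contraction inequality of Maurer (2016): if the functions $F_i:\mathbb R^m\to\mathbb R$ are $G$-Lipschitz in Euclidean norm, then for any family of vectors $\theta_i(h)$,
$$\mathbb E\sup_h\sum_i\sigma_iF_i(\theta_i(h))\le\sqrt2\,G\;\mathbb E\sup_h\sum_{i,y}\sigma_{iy}\theta_{iy}(h).$$

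Fix $k<L$. Let $P(h)$ and $\hat P(h)$ be the population and first-block means of $\ell_{\mu_k}(y,h(x))$. Then
$$P(h_k)-P(\tilde h)\le\sup_{\mathcal H}(P-\hat P)+(\hat P-P)(\tilde h).$$
By symmetrization, contraction and Proposition 1(3), the right side has mean at most $4\mathfrak R_s$ and bounded differences $4B/s$. It is therefore at most $4\mathfrak R_s+4B\alpha$, except with probability $\delta/(3L)$.

Proposition 1(2) gives $R(f_k)+\mu_kC(f_k)\le P(h_k)$ and $P(\tilde h)\le R(\tilde h)+\mu_k\epsilon$. Proposition 1(1) and Hoeffding's inequality give $C(f_k)\le U_k\le C(f_k)+2B\alpha/\mu_k$, except with probability $2\delta/(3L)$. So with probability at least $1-\delta$, for all $k<L$,
$$C(f_k)\le U_k,\qquad R(f_k)\le R(\tilde h)+4\mathfrak R_s+6B\alpha+\mu_k(\epsilon-U_k). \tag{8}$$
These inequalities also hold for $k=L$, because $C(g)=0$ and $R(g)\le B=\mu_L\epsilon$.

If the algorithm selects $k=1$, then (8) proves the claim, since $\mu_1\epsilon=B/L$. Otherwise average (8) at $k-1$ and $k$ with weights $w$ and $1-w$. Convexity gives $C(\hat h)\le\epsilon$, and the last terms in (8) combine to $(1-w)(\mu_k-\mu_{k-1})(\epsilon-U_k)\le B/L$. ∎

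### A.4 Proof of Theorem 4

**Theorem (Restated).** *For a finite class and a Hölder or cross-entropy score, some learner is feasible and has excess risk $O(r)$ with probability at least $1-\delta$, where $r$ is as in Section 4.2.*

Take two disjoint blocks of $s=\lfloor n/2\rfloor\ge2$ examples. Put $A=2\Phi$ in the Hölder case. For cross-entropy put $A=1$ and $a=\gamma=0$, and define the projection explicitly by
$$(\Pi v)_j=\max\{(1-\lambda)g_j,\ tv_j\}.$$
Here $t\in[\lambda,1]$ makes the coordinates sum to one. Such a $t$ exists because the sum is at most one at $t=\lambda$ and at least one at $t=1$.

**Lemma 9.** *In both cases, $J_y(\Pi v)\le J_y(v)$ for all $y,v$, and $d(g,u)\le A\mu^{-1-a}$ for all $u\in K$.*

*Proof.* In the Hölder case the first claim is Proposition 1(2). For the second, properness gives
$$d(u,v)\le d(u,v)+d(v,u)=(u-v)\cdot(\phi(v)-\phi(u)). \tag{9}$$
Points of $K$ are within $2\lambda$ of each other in $\ell_1$, and $g\in K$. Hence $d(g,u)\le2\Phi\lambda^{1+a}\le A\mu^{-1-a}$.

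For cross-entropy, $u\ge(1-\lambda)g$ gives $d(g,u)\le\log(1+1/\mu)\le1/\mu$. For the first claim we may assume $J_y(v)<\infty$. Then $u=\Pi v$ has the same support as $v$, and this support contains that of $z=(1-\lambda)g+\lambda\mathbf e_y$. On it, $\log(u_j/v_j)\ge\log t$, with equality unless $u_j=(1-\lambda)g_j\le z_j$. Thus $(z-u)\cdot\log(u/v)\ge0$, and so $z\cdot\log(u/v)\ge d(u,v)\ge0$. Now use (3). ∎

The next lemma provides a learning rate that does not decrease as $\mu$ grows. Set $\kappa=1/(18m\Phi\lambda^a)$ in the Hölder case and $\kappa=1/(\log(ms)+3)$ for cross-entropy.

**Lemma 10.** *Let $v\in K$ and $u=(1-\lambda)g+\lambda q$, where $q\in\Delta_m$ has all coordinates at least $1/(ms)$. Put $Z_y=J_y(u)-J_y(v)$. Then $\kappa Z_y<1$ for all $y$, and*
$$\sum_y\frac{q_y}{1-\kappa Z_y}\le1,$$
*where a term with $Z_y=-\infty$ is zero.*

*Proof. Hölder case.* Put $\rho=\Phi\lambda^a$, which bounds the oscillation of each $\phi_j$ on $K$. Let $\theta=\phi(v)-\phi(u)$, $\bar\theta=q\cdot\theta$ and $\bar d=d(u,v)/\lambda$. By (3), $Z_y=-(\theta_y-\bar\theta)-\bar d$. We have $|\theta_y-\bar\theta|\le2\rho$, and $0\le\bar d\le2\rho$ by (9).

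Fix $y$. For $t\in[-1,1]$, the point $u_t=u+t\lambda q_y(\mathbf e_y-q)$ lies in $K$. Each function $t\mapsto\phi_j(u_t)$ is convex on $[-1,1]$ with oscillation at most $\rho$, so $|\phi_j(u_t)-\phi_j(u)|\le\rho|t|$. By (9), $d(u_t,u)\le2\lambda q_y\rho t^2$. Properness now gives
$$\lambda\bar d+t\lambda q_y(\theta_y-\bar\theta)=u_t\cdot\theta\ge-d(u_t,u)\ge-2\lambda q_y\rho t^2 .$$
Taking $t=-(\theta_y-\bar\theta)/(4\rho)$ yields $q_y(\theta_y-\bar\theta)^2\le8\rho\bar d$. Therefore
$$\sum_yq_yZ_y=-\bar d,\qquad\sum_yq_yZ_y^2\le(8m+2)\rho\bar d\le9m\rho\bar d.$$
Also $|\kappa Z_y|\le4\kappa\rho\le1/2$. The inequality $1/(1-x)\le1+x+2x^2$, valid for $x\le1/2$, finishes this case.

*Cross-entropy.* Let $\zeta_j=\log(v_j/u_j)$ and $\nu=\mu\,g\cdot\zeta$. Then $\nu$ is finite and $Z_y=\zeta_y+\nu$. Since $v_y/u_y\le ms$ and $\nu\le\mu\,d(g,u)\le1$, we have $Z_y\le b:=\log(ms)+1$. Moreover,
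$$\sum_yq_ye^{\zeta_y}=\frac{1-(1-\lambda)\sum_jg_je^{\zeta_j}}\lambda\le1-\nu,$$
so $\sum_yq_ye^{Z_y}\le(1-\nu)e^\nu\le1$.

It remains to show that $1/(1-\kappa x)\le1+\kappa(e^x-1)$ for $x\le b$, where $\kappa=1/(b+2)$. This is equivalent to $x/(1-\kappa x)\le e^x-1$. For $0\le x\le b$, we have $\kappa\le1/(x+2)$, so the left side is at most $x+x^2/2$. For $x<0$, it is at most $x/(1-x/2)$, which is at most $e^x-1$ by (5). The case $x=-\infty$ follows by taking a limit. ∎

Define the grid
$$\mu_k=kr/\epsilon,\qquad\lambda_k=1/(1+\mu_k),\qquad c_k=A\mu_k^{-1-a}.$$
Let $M$ be the first $k\ge1$ with $c_k\le\epsilon$. We use indices $k\le2M$, and write $\kappa_k$ for the corresponding learning rates.

**Lemma 11.** *From the first block one can construct a classifier $\bar q$ such that, with probability at least $1-\delta/3$, the classifiers $u_k=(1-\lambda_k)g+\lambda_k\bar q$ satisfy*
$$R(u_k)\le R(\tilde h)+\mu_k\big(\epsilon-C(u_k)\big)+O(r)\qquad\text{for all }k\le2M. \tag{10}$$

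*Proof.* For $q\in\Delta_m$ let $q^+=(1-1/s)q+\mathbf 1/(ms)$. For a pair $j=(h,k)\in\mathcal H\times[2M]$, define
$$Z_j(x,y,q)=J_y\big((1-\lambda_k)g(x)+\lambda_kq^+\big)-J_y(\Pi h(x)),$$
where $J$ and $\Pi$ use the multiplier $\mu_k$. Start with weights $W_{0,j}=1/(Nk(k+1))$, which sum to at most one. For $t=1,\dots,s$ and every $x$, let $q_t(x)$ minimize $\max_yF_y(q)$ over $q\in\Delta_m$, where
$$F_y(q)=\sum_{j=(h,k)}\frac{W_{t-1,j}}{1-\kappa_kZ_j(x,y,q)}.$$
Then put $Z_{t,j}=Z_j(x_t,y_t,q_t(x_t))$ and $W_{t,j}=W_{t-1,j}/(1-\kappa_kZ_{t,j})$. Finally set $\bar q=\frac1s\sum_tq_t^+$.

Let $V=\frac s{s-1}\sum_jW_{t-1,j}$. The map $F$ is continuous and nonnegative. Lemma 10 and $q\le\frac s{s-1}q^+$ give $q\cdot F(q)\le V$. Let $G(q)$ be the coordinatewise positive part of $F(q)-V\mathbf 1$. By Brouwer's theorem, the map $q\mapsto(q+G(q))/(1+\|G(q)\|_1)$ has a fixed point, at which $G=\|G\|_1q$. If $G\ne0$ there, then $q\cdot F(q)>V$, a contradiction. Hence $\max_yF_y(q_t(x))\le V$ for every $x$.

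It follows that $\sum_jW_{s,j}\le(s/(s-1))^s\le4$. For $j=(\tilde h,k)$ this gives
$$\prod_t(1-\kappa_kZ_{t,j})\ge\frac1{4Nk(k+1)}.$$
We may assume $R(\tilde h)<\infty$, so that $Z_{t,j}$ is integrable by Lemma 9. The partial products of $(1-\kappa_kZ_{t,j})\exp(\kappa_k\mathbb E_{t-1}Z_{t,j})$ form a nonnegative supermartingale. Apply Markov's inequality at level $\delta/(3k(k+1))$ and take a union bound over $k$. With probability at least $1-\delta/3$, for all $k$,
$$\frac1s\sum_t\mathbb E_{t-1}Z_{t,j}\le\frac{\log\big(12Nk^2(k+1)^2/\delta\big)}{\kappa_ks}. \tag{11}$$
By convexity and Lemma 9, the left side is at least $R(u_k)+\mu_kC(u_k)-R(\tilde h)-\mu_k\epsilon$.

It remains to show that the right side of (11) is $O(r)$. For cross-entropy this follows from $k\le2M=2\lceil1/r\rceil\le2n$. In the Hölder case, put $\tau=\log(1/\delta)\in[2,n]$. We have $\lambda_k\le\min\{1,\epsilon/(kr)\}$ and $k^{-a}\log k\le1/a$. So the right side is at most a constant times
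$$\min\{1,(\epsilon/r)^a\}\frac{\log N}n+(\epsilon/r)^a\frac\tau n .$$
The first term is at most $r$, because either $r\ge(\log N)/n$ or $r^{1+a}\ge\epsilon^a(\log N)/n$. The second is at most $r$, because $r\ge\epsilon^\gamma(\tau/n)^{1/2}\ge\epsilon^\gamma(\tau/n)^{1-\gamma}$. ∎

*Proof of Theorem 4.* Condition on the first block, and let $\hat C$ be the empirical churn on the second. Put $\tau'=\log(3/\delta)$ and $b_k=\sqrt{2c_k\epsilon\tau'/s}$. Call $k$ *accepted* if $c_k\le\epsilon$ or $\hat C(u_k)\le\epsilon-b_k$. The learner returns $u_{\hat k}$, where $\hat k$ is the least accepted index.

By Lemma 9, the pointwise churn of $u_k$ lies in $[0,c_k]$, and by (2) it is nonincreasing in $k$. Since $c_k$ and $b_k$ also decrease, every index above an accepted one is accepted.

*Feasibility.* Let $k_0$ be the largest index with $C(u_{k_0})>\epsilon$, if there is one. Then $c_{k_0}>\epsilon$. Scale its pointwise churn down to have mean $\epsilon$ and apply the Chernoff lower-tail bound. This shows that $k_0$ is accepted with probability at most $\exp(-sb_{k_0}^2/(2c_{k_0}\epsilon))=\delta/3$. If it is not accepted, then $\hat k>k_0$ and the output is feasible.

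*Optimality.* Let $k_1\le M$ be the least index with $c_k\le\epsilon$ or $C(u_k)\le\epsilon-3b_k$. In the first case $k_1$ is accepted. In the second, $b_{k_1}\le\epsilon/3$, and Bernstein's inequality gives
$$\hat C(u_{k_1})\le C(u_{k_1})+b_{k_1}+\frac{c_{k_1}\tau'}{3s}\le C(u_{k_1})+2b_{k_1}$$
with probability at least $1-\delta/3$. So $k_1$ is again accepted, and $k:=\hat k\le k_1$. Assume also that (10) holds.

If $k=1$, then (10) and $\mu_1\epsilon=r$ finish the proof. Otherwise $j=k-1<k_1$ satisfies $c_j>\epsilon$ and $C(u_j)>\epsilon-3b_j$. The first inequality means $\mu_j<(A/\epsilon)^{1/(1+a)}$, so
$$\mu_jb_j=\sqrt{2A\mu_j^{1-a}\epsilon\tau'/s}=O\big(\epsilon^\gamma\sqrt{\tau'/s}\big)=O(r).$$
Now (10) gives $R(u_j)\le R(\tilde h)+O(r)$ and $R(u_{2k})\le R(\tilde h)+2kr+O(r)$. Finally, $u_k=(1-w)u_j+wu_{2k}$ with
$$w=\frac{\lambda_j-\lambda_k}{\lambda_j-\lambda_{2k}}=\frac1{k+1}\cdot\frac{1+\mu_{2k}}{1+\mu_k}\le\frac2{k+1}.$$
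Convexity gives $R(u_k)\le R(\tilde h)+O(r)$. The three failure probabilities sum to at most $\delta$. ∎

### A.5 Proof of Theorem 5

**Theorem (Restated).** *For $\phi^a$ with $a\in[0,1]$, and parameters in the stated range, there is a class of at most $N$ classifiers on which no learner guarantees both feasibility and excess risk below $c_0r_a$ with probability $1-\delta$.*

All our constructions use $g\equiv\mathbf e_1$. Since $\phi_1(\mathbf e_1)=0$, the churn of a prediction $v$ is $\phi_1(v)$. Let $v_\eta=(1-\eta)\mathbf e_1+\eta\mathbf e_2$ and $\psi(\eta)=\phi_1(v_\eta)$. The function $\psi$ is convex and increasing, with $\psi(0)=0$.

**Lemma 12.** *For $0<\eta\le1/2$, we have $\eta^{1+a}\le\psi(\eta)\le3\eta^{1+a}$ and $\eta\psi'(\eta)\le6\psi(\eta)$. For every $\eta\in(0,1]$ with $\psi(\eta)<\infty$ and every $v\in\Delta_m$,*
$$\phi_2(v)-\phi_2(v_\eta)+\frac{1-\eta}\eta\big(\phi_1(v)-\psi(\eta)\big)=\frac{d(v_\eta,v)}\eta\ge0, \tag{12}$$
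$$\max\{d(\mathbf e_1,v),\,d(v_\eta,v)\}\ge\eta^{1+a}/8. \tag{13}$$

*Proof.* Differentiation gives $\psi'(\eta)=(1+a)\big(\eta^a+\eta(1-\eta)^{a-1}\big)$, also for $a=0$. For $\eta\le1/2$ this lies between $(1+a)\eta^a$ and $3(1+a)\eta^a$, which proves the first claims. Identity (12) is the definition of $d$.

The divergence $d$ is the sum over coordinates of the Bregman divergence of $x^{1+a}/a$, or of $x\log x$ when $a=0$. This function has second derivative $(1+a)x^{a-1}\ge\eta^{a-1}$ on $(0,\eta]$. If the second coordinate of $v$ is at least $\eta/2$, it contributes at least $\frac12\eta^{a-1}(\eta/2)^2$ to $d(\mathbf e_1,v)$. Otherwise it contributes at least that much to $d(v_\eta,v)$. ∎

*Proof of Theorem 5.* We give one construction for each term of $r_a$, and use the one whose term is larger.

*First term.* Let $\mathcal X=\{0,1\}$, where instance $0$ has label $2$ and instance $1$ has label $1$. Put $\alpha=\frac12\sqrt{\log(1/\delta)/n}\le\frac12$. Instance $0$ has mass $1/2$ under $D_0$ and $(1+\alpha)/2$ under $D_1$. Since $\psi(1/2)\ge1/4$, we can choose $\eta\le1/2$ with $\psi(\eta)=2\epsilon$, and then $\eta\le2\epsilon^{1-\gamma}$. Let $\mathcal H=\{g,h\}$, where $h(0)=v_\eta$ and $h(1)=\mathbf e_1$. Under $D_0$ we have $C(h)=\epsilon$.

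Let $E$ be the event $\phi_1(\hat h(0))\le2\epsilon/(1+\alpha)$. Outside $E$, the output is infeasible under $D_1$. On $E$, (12) shows that under $D_0$,
$$R(\hat h)-R(h)\ge\frac12\cdot\frac1{2\eta}\cdot\frac{2\epsilon\alpha}{1+\alpha}\ge\frac{\epsilon^\gamma\alpha}6 .$$
We have $\mathrm{KL}(D_0\|D_1)=-\frac12\log(1-\alpha^2)\le\alpha^2$. The Bretagnolle–Huber inequality gives
$$\mathbb P_0(E)+\mathbb P_1(E^c)\ge\tfrac12e^{-n\,\mathrm{KL}(D_0\|D_1)}\ge\tfrac12\delta^{1/4}>2\delta.$$
So the learner fails with probability more than $\delta$ under one of the two distributions.

*Second term.* Let $k=\lfloor\log_2N\rfloor$ and $p=1/(8n)$. Take $k$ pairs of instances, each instance having mass $p$. Put the remaining mass $1-2kp>0$ on one further instance with label $1$. A vector $\sigma\in\{1,2\}^k$ selects the member of each pair that has label $2$; the other member has label $1$.

Let $\eta$ be the largest number in $(0,1]$ with $kp\,\psi(\eta)\le\epsilon$. By Lemma 12,
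$$\eta\ge\min\big\{1/2,\ (\epsilon/(3kp))^{1/(1+a)}\big\}. \tag{14}$$
Let $h_\sigma$ predict $v_\eta$ on the selected instances and $\mathbf e_1$ elsewhere, and let $\mathcal H$ consist of these $2^k$ classifiers.

Under the distribution indexed by $\sigma$, the classifier $h_\sigma$ is feasible. With $\mu=(1-\eta)/\eta$, either $\mu=0$ or $C(h_\sigma)=\epsilon$. So every feasible $\hat h$ satisfies
$$R(\hat h)-R(h_\sigma)\ge(R+\mu C)(\hat h)-(R+\mu C)(h_\sigma)=\frac1\eta\,\mathbb E_x\,d(h_\sigma(x),\hat h(x)). \tag{15}$$
The equality uses (12) on instances with label $2$, and $1+\mu=1/\eta$ on the others.

Draw $\sigma$ uniformly. Each pair is hit by the sample with probability at most $1/4$. By Markov's inequality, at least $k/2$ pairs are unseen with probability at least $1/2$. Given the sample and the learner's randomness, the coordinates of $\sigma$ on unseen pairs are independent and uniform. By (13), at the first instance of each unseen pair, at least one of the two values of its coordinate gives divergence at least $\eta^{1+a}/8$. With conditional probability at least $1/2$, this happens for at least half of the unseen pairs.

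Thus, for some fixed $\sigma$, the right side of (15) is at least $kp\,\eta^a/32$ with probability at least $1/4>\delta$. By (14) and $k\ge\frac12\log N$, this is at least an absolute constant times the second term of $r_a$. ∎

### A.6 Proof of Proposition 6

**Proposition (Restated).** *On a segment $\mathcal H$ with uniform deviations $O(B\sqrt{\epsilon/n})$, a learner with outputs in $\mathcal H$ that is feasible with probability at least $1/4$ under $D_1$ has excess risk at least $c_1\epsilon^{\gamma-1}\sqrt{\epsilon/n}$ with probability at least $1/8$ under $D_0$. This covers all empirically feasible learners with outputs in $\mathcal H$.*

*Proof.* Let $\mathcal X=\{0,1\}$ and $g\equiv\mathbf e_1$, and let every label be $2$. Put
$$\psi_*=\psi(1/2)\in[\tfrac14,\tfrac32],\qquad p_0=\frac\epsilon{2\psi_*}\in[\epsilon/3,2\epsilon],\qquad\alpha=\frac1{8\sqrt{np_0}}\le\frac18,\qquad p_1=(1+\alpha)p_0.$$
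Instance $1$ has mass $p_i$ under $D_i$. Choose $\eta$ with $(1-p_0)\psi(\eta)=\epsilon/2$. Then $\psi(\eta)\le2\epsilon/3\le\psi_*/2$, so $\eta<1/2$ and $\eta\le\epsilon^{1-\gamma}$.

Let $\mathcal H=\{h_t:t\in[0,1]\}$, where $h_t(0)=v_{t\eta}$ and $h_t(1)=v_{t/2}$, and let $\tilde h=h_1$. Under $D_0$ we have $C(\tilde h)=\epsilon$. If $\hat p$ is the empirical frequency of instance $1$, then both uniform deviations under $D_i$ are at most $B|\hat p-p_i|$. This proves part 1.

Under $D_1$,
$$C(h_1)=\epsilon+\alpha p_0(\psi_*-\psi(\eta))\ge\epsilon(1+\alpha/4).$$
Integrating $\psi'(x)/\psi(x)\le6/x$ gives $C(h_t)\ge t^6C(h_1)$. So feasibility of $h_t$ under $D_1$ forces $1-t\ge(1-t^6)/6\ge\alpha/30$.

For such $t$, apply (12) at both instances and drop the nonnegative contribution of instance $1$. Since $\psi(t\eta)\le t\psi(\eta)$, under $D_0$ we get
$$R(h_t)-R(h_1)\ge(1-p_0)\frac{(1-t)\psi(\eta)}{2\eta}=\frac{(1-t)\epsilon}{4\eta}\ge\frac{\alpha\epsilon^\gamma}{120}\ge\frac{\epsilon^\gamma}{960\sqrt{2n\epsilon}} .$$
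Also $n\,\mathrm{KL}(D_1\|D_0)\le n\alpha^2p_0/(1-p_0)\le1/32$. By Pinsker's inequality, the two sample laws differ by at most $1/8$ in total variation. This proves part 2.

Finally, each $h_t$ has at least as much churn at instance $1$ as at instance $0$. So when $\hat p\ge p_1$, empirical feasibility implies feasibility under $D_1$. Greenberg and Mohri (2014) prove that a $\mathrm{Binomial}(n,p)$ variable with $p>1/n$ is at least its mean with probability greater than $1/4$. Since $p_1>p_0\ge1/n$, part 3 follows. ∎
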